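\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak{g}}

\begin{document}

\title[The limits of everywhere regularity]{On the limits of everywhere regularity for a class of convex vectorial problems with componentwise radial structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct singular minimizers for integral functionals of the form
\[
\int_\Omega \sum_{\alpha=1}^m|\nabla u^\alpha|^p+G\left(|\nabla u^1|,\dots,|\nabla u^m|\right)dx,\qquad \Omega\subset\R^n .
\]
For every $n\ge3$, $p>1$ and $\max\{0,1-\frac{n-2}{p}\}<\gamma<1$ there is a smooth, uniformly $p$-elliptic density $G$ with a minimizer whose H\"older exponent is exactly $\gamma$. Thus Uhlenbeck's theorem does not extend to densities that are radial in each component separately. Moreover, if $p<n-2$, then for every $q>p$ there is a convex $G$ of growth at most $q$ with a bounded discontinuous minimizer.
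\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the integral functional
\begin{equation}\label{J}
J(u,\Omega)=\int_\Omega c_0\sum_{\alpha=1}^m|\nabla u^\alpha|^p+G(\nabla u)\,dx ,
\end{equation}
where $\Omega\subset\R^n$ is bounded and open, $n\ge3$, $1<p<\infty$ and $c_0\in\{0,1\}$. A map $u\in W^{1,p}(\Omega,\R^m)$ is a minimizer if $J(u,\Omega)$ is finite and $J(u,\Omega)\le J(u+\varphi,\Omega)$ for all $\varphi\in W^{1,p}_0(\Omega,\R^m)$. We consider three hypotheses on $G:\R^{m\times n}\to[0,\infty)$.

\begin{description}
\item[H.1] $G(\xi)$ depends only on the lengths $|\xi^1|,\dots,|\xi^m|$ of the rows of $\xi$.
\item[H.2] $G$ is of class $C^\infty$ and, for some $L\geq 1$,
\[
L^{-1}(1+|\xi|^2)^{\frac{p-2}2}I\le D^2G(\xi)\le L(1+|\xi|^2)^{\frac{p-2}2}I .
\]
\item[H.3] $G$ is convex and $G(\xi)\le L(1+|\xi|^q)$ for some $L\geq 1$.
\end{description}

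Our main results are the following.

\begin{theorem}\label{T1}
Let $n\ge3$, $1<p<\infty$, $c_0\in\{0,1\}$ and
\begin{equation}\label{range}
\max\Big\{0,\,1-\frac{n-2}{p}\Big\}<\gamma<1 .
\end{equation}
There exist $m$, a density $G$ satisfying H.1 and H.2, and a minimizer $u$ of \eqref{J} in $B_1$, smooth outside the origin, such that
\[
C^{-1}|x|^{\gamma-1}\le|\nabla u^\alpha(x)|\le C|x|^{\gamma-1},\qquad\alpha=1,\dots,m .
\]
Every component of $u$ belongs to $C^{0,\gamma}(B_1)$, and none is H\"older continuous at the origin with a larger exponent.
\end{theorem}

\begin{theorem}\label{T2}
Let $1<p<n-2$, $c_0=1$ and $q>p$. There exist $m$, a density $G$ satisfying H.1 and H.3, and a bounded minimizer of \eqref{J} in a ball which has no representative continuous at the centre.
\end{theorem}

If $G$ satisfies H.2 and depends only on $|\xi|$, the minimizers of $\int G(\nabla u)\,dx$ have continuous gradients, by the theory of Uhlenbeck \cite{U}, Tolksdorf \cite{To} and Acerbi--Fusco \cite{AF}. Hypothesis H.1 keeps much of that structure. The Euler--Lagrange system is still diagonal with scalar coefficients,
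\begin{equation}\label{diag}
\dv(a_\alpha\nabla u^\alpha)=0,\qquad \alpha=1,\dots,m .
\end{equation}
For $p=2$, H.2 bounds the $a_\alpha$ above and below, so De Giorgi's theorem \cite{DG} gives everywhere H\"older continuity in all dimensions. Theorem \ref{T1} shows that the gradient can nevertheless be unbounded, and that for $p=2$ and $n\ge4$ the H\"older exponent can be arbitrarily small.

The lower bound in \eqref{range} cannot be decreased. Indeed, under H.2 alone (say with $c_0=0$), difference quotients give $(1+|\nabla u|^2)^{p/4}\in W^{1,2}_{loc}$; see \cite{AF} and \cite[Chapter 8]{Gi}. Hence $u\in C_{loc}^{0,1-(n-2)/p}$ when $p>n-2$. So H.1 does not raise the threshold for H\"older exponents that are independent of $m$ and $L$.

Theorem \ref{T2} concerns continuity itself. When $p<n-2$, no continuity theorem for this class can allow $G$ to grow with a power larger than $p$, however small the gap, even if $G$ is convex and independent of $x$ and $u$. In both theorems $m$ depends on the parameters and we do not estimate it. We do not claim that the density in Theorem \ref{T2} is smooth.

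Both results follow from a statement about the linear equations \eqref{diag}. Put $X=\R^n\setminus\{0\}$. Given $T>0$, we say that a function $w$ on $X$ has \emph{degree} $\lambda$ if $w(e^Tx)=e^{\lambda T}w(x)$. For $x,y\in X$ let
\[
\rho=\min\{|x|,|y|\},\qquad \Theta=\frac{\min\{|x-y|,|x+y|\}}{|x|+|y|}.
\]

\begin{theorem}\label{T3}
Let $n\ge3$, $0<\delta<1$ and $\delta<\mu<n-2$. There exist $T>0$, $c>0$, $m$, and smooth functions $u^\alpha$, $a_\alpha>0$, $\phi$ on $X$, of degrees $1-\delta$, $2\delta-\mu$, $-\mu$ respectively, with the following properties. The $u^\alpha$ are odd, the $a_\alpha$ and $\phi$ are even, and \eqref{diag} holds in $X$. The functions $s_\alpha=|\nabla u^\alpha|$ and $t_\alpha=a_\alpha s_\alpha$ are positive, and for all $x,y\in X$
\begin{equation}\label{key}
\phi(y)-\phi(x)-\sum_{\alpha=1}^m t_\alpha(x)\big(s_\alpha(y)-s_\alpha(x)\big)\ge c\,\rho^{-\mu}\Theta^2 .
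\end{equation}
\end{theorem}

The proof has three steps. First we find one homogeneous solution, of degree close to $1$, that satisfies \eqref{key} on average over all rotations; here the condition $\mu<n-2$ appears. Next we alternate this solution with more singular ones along the scales. The inserted pieces determine the H\"older exponent but contribute almost nothing to the average. Finally, a perturbation argument replaces the average by a finite sum.

We now describe the closest earlier work. Cupini, Focardi, Leonetti and Mascolo \cite{CFLM} proved H\"older continuity for sums of scalar $p$-energies coupled by a rank one convex or polyconvex term of lower order. Granucci obtained such results without convexity, in \cite{G1} for couplings that are H\"older continuous in $(u,\nabla u)$ and in \cite{G2} for couplings $G(x,u,|\nabla u^1|,\dots,|\nabla u^m|)$ of growth $q<p^2/n$. These two papers are our starting point. For lower order perturbations of $|\nabla u|^p$, see Strong \cite{St} and the references there. For couplings of full growth, Bul\'{\i}\v{c}ek and Frehse \cite{BF} and Bul\'{\i}\v{c}ek, Frehse and Steinhauer \cite{BFS} proved H\"older continuity for classes of densities depending on several quadratic forms $\sum a^{\alpha\beta}\nabla u^\alpha\cdot\nabla u^\beta$. Gradient estimates up to $L^{p+2}$ under a related splitting condition are in \cite{BKKM}.

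Singular minimizers of smooth uniformly convex integrals were first found by Ne\v{c}as \cite{N}. \v{S}ver\'ak and Yan \cite{SY} gave non-Lipschitz and unbounded examples, and Mooney and Savin \cite{MS} gave a Lipschitz singular example from $\R^3$ to $\R^2$. These constructions do not provide H.1, and we know of no earlier singular minimizer under H.1 and H.2. The scalar counterexamples of Giaquinta and Marcellini \cite{Gia,Ma} for $p,q$-growth require a definite gap between $p$ and $q$. From \cite{MS} we take the method of convex extension, and the idea that rotated copies of a scalar solution can compensate for each other's lack of convexity.

\section{Preliminary results}

We write $N=n-1$, $r=|x|$, $\ell=\log r$, and $\theta\in[0,\pi]$ for the angle between $x$ and $e_1$. The notation $f\simeq g$ means that $f/g$ lies between two positive constants. Haar measures have total mass one. The numbers $\delta,\mu$ are as in Theorem \ref{T3}.

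\subsection{Pairs and kernels}

\begin{definition}
A \emph{pair} $(u,a)$ consists of a smooth odd function $u$ and a smooth even function $a>0$ on $X$, with $\nabla u\ne0$ and $\dv(a\nabla u)=0$. We put
\[
s=|\nabla u|,\qquad t=as,\qquad \nu=\nabla u/s .
\]
A \emph{family} is a finite list of pairs $(u^\alpha,a_\alpha)$ of degrees $(1-\delta,2\delta-\mu)$, with a common $T$. Its \emph{kernel} is $K(x,y)=\sum_\alpha t_\alpha(x)s_\alpha(y)$.
\end{definition}

In a family, $s_\alpha\simeq r^{-\delta}$ and $t_\alpha\simeq r^{\delta-\mu}$.

Let $X'$ be $X$ or a punctured ball centred at $0$. For any $K\in C^2(X'\times X')$ that is even in each variable we define the $1$-form $\omega_K(x)=d_yK(x,y)|_{y=x}$ and the norm
\[
\|K\|=\sup\rho^\mu|K|+\sup_{1/2\le|x|/|y|\le2}\big(\rho^{\mu+1}|DK|+\rho^{\mu+2}|D^2K|\big).
\]
The set $X'$ is simply connected. So if $d\omega_K=0$, then $\omega_K=d\phi$ with $\phi$ even, and
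\[
E_K(x,y)=\phi(y)-\phi(x)-K(x,y)+K(x,x)
\]
is well defined and linear in $K$. For a family, $\omega_K=\sum t_\alpha\,ds_\alpha$ and $E_K$ is the left side of \eqref{key}.

\begin{lemma}\label{Lker}
If $d\omega_K=0$, then $E_K(x,\cdot)$ vanishes to first order at $x$, its Hessian there is $D_xD_yK(x,x)$, and
$|E_K|\le C(n,\mu)\|K\|\rho^{-\mu}\Theta^2$.
\end{lemma}

\begin{proof}
The first two claims follow from $d_yE_K=\omega_K(y)-d_yK(x,y)$. Integrating $\omega_K$ along a ray and a circular arc gives $|\phi(x)-\phi(y)|\le C\|K\|\rho^{-\mu}$, which proves the estimate if $\Theta\ge1/10$. If $\Theta<1/10$, replace $y$ by $-y$ if necessary and apply Taylor's formula on the segment from $x$ to $y$.
\end{proof}

\subsection{Sobolev spaces}

Fix an integer $k>n/2+2$ and let $M=(\R/T\mathbb Z)\times S^{n-1}$. Using the coordinates $(\ell,x/r)$, let $H^k_\lambda$ be the space of functions $w$ of degree $\lambda$ with $r^{-\lambda}w\in H^k(M)$. Let $\mathcal H^k_\lambda$ be the space of functions with $r^{-\lambda}w\in H^k(\R\times S^{n-1})$. For vectors and forms these definitions refer to the Cartesian components. The next lemma is a standard piece of Floquet theory; compare \cite{Ta}.

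\begin{lemma}\label{Lell}
Let $\mathcal Lv=\dv(\mathbb A\nabla v)$, where $\mathbb A$ is smooth of degree $\lambda_0$ and $\mathbb A\xi\cdot\xi>0$ for all matrices $\xi\ne0$. Then $\mathcal L:H^{k+1}_\lambda\to H^{k-1}_{\lambda+\lambda_0-2}$ is Fredholm of index zero for every $\lambda$. Moreover $\mathcal L:\mathcal H^{k+1}_\lambda\to\mathcal H^{k-1}_{\lambda+\lambda_0-2}$ is an isomorphism for all $\lambda$ outside a locally finite subset of $\R$.
\end{lemma}

\begin{proof}
The operators $\mathcal L_z=r^{2-\lambda_0-z}\mathcal Lr^z$, $z\in\mathbb C$, are strongly elliptic on the closed manifold $M$, hence Fredholm of index zero. Take $z=\frac12(2-n-\lambda_0)+i\pi/T$, and suppose that $v=r^zw$ with $\mathcal L_zw=0$. Multiply $\mathcal Lv=0$ by $\bar v$ and integrate over $\{1<r<e^T\}$. The boundary terms cancel, so $v$ is constant. Since $e^{zT}\ne1$, we get $v=0$.

By the analytic Fredholm theorem, $\mathcal L_z$ is therefore invertible outside a locally finite set. This set is $2\pi i/T$-periodic, so its real parts form a locally finite set. The transform $w\mapsto\sum_je^{-i\tau(\ell+jT)}w(\ell+jT,\cdot)$ identifies $H^k(\R\times S^{n-1})$ with $L^2((0,2\pi/T);H^k(M))$ and turns $\mathcal L_\lambda$ into the operators $\mathcal L_{\lambda+i\tau}$. If $\lambda$ is not one of those real parts, their inverses are bounded uniformly in $\tau$.
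\end{proof}

\subsection{Lemmata}

A vector in a representation of a Lie group is called \emph{smooth} if its orbit map is $C^\infty$. The following lemma uses the parameter trick of Angenent \cite{A}.

\begin{lemma}\label{Lift}
Let a compact Lie group act by strongly continuous orthogonal representations on Hilbert spaces $H_1,H_2$. Let $\mathcal N:H_1\to H_2$ be smooth and equivariant, and let $z_0$ be a smooth vector with $D\mathcal N(z_0)$ onto. Then every smooth vector $w$ close to $\mathcal N(z_0)$ equals $\mathcal N(z)$ for a smooth vector $z$, with $z\to z_0$ as $w\to\mathcal N(z_0)$.
\end{lemma}

\begin{proof}
Put $\Phi(z',y)=z'+D\mathcal N(z')^*y$. The derivative of $\mathcal N\circ\Phi$ in $y$ at $(z_0,0)$ is the invertible operator $D\mathcal N(z_0)D\mathcal N(z_0)^*$. So $\mathcal N(\Phi(z',y))=w$ has a locally unique solution $y=Y(z',w)$, smooth in $(z',w)$. Let $z=\Phi(z_0,Y(z_0,w))$. Since $\Phi$ is equivariant, uniqueness gives $\g z=\Phi(\g z_0,Y(\g z_0,\g w))$ for $\g$ near the identity. The right side is smooth in $\g$.
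\end{proof}

Next we give a self-similar version of \cite[Lemma 2.1]{MS}, with the same method of proof.

\begin{lemma}\label{Lext}
Let $\Lambda>1$, and let $\Sigma=\Lambda\Sigma$ be a smooth, properly embedded submanifold of $\R^{m\times n}\setminus\{0\}$. Let $f:\Sigma\to\R$ and $\sigma:\Sigma\to\R^{m\times n}$ be smooth, with $f(\Lambda\xi)=\Lambda^pf(\xi)$, $\sigma(\Lambda\xi)=\Lambda^{p-1}\sigma(\xi)$ and
\begin{equation}\label{sep}
f(\xi')-f(\xi)-\sigma(\xi)\cdot(\xi'-\xi)\ge c(|\xi|+|\xi'|)^{p-2}|\xi'-\xi|^2\quad\text{on }\Sigma\times\Sigma
\end{equation}
for some $c>0$. Then there is a convex function $F$, with $F(\Lambda\xi)=\Lambda^pF(\xi)$, which is smooth with $D^2F>0$ outside $0$ and satisfies $F=f$, $DF=\sigma$ on $\Sigma$.
\end{lemma}

\begin{proof}
All the estimates below are uniform, by compactness modulo dilation by $\Lambda$. Subtract $\eps|\xi|^p$ from $f$, and its gradient from $\sigma$. For small $\eps>0$, \eqref{sep} persists with a smaller constant. It implies that the tangential part of $\sigma$ is the gradient of $f$.

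Let $\mathcal O_\varrho=\{\operatorname{dist}(\xi,\Sigma)<\varrho|\xi|\}$, let $\pi$ be the nearest point projection onto $\Sigma$, and set
\[
F_0(\xi)=f(\pi\xi)+\sigma(\pi\xi)\cdot(\xi-\pi\xi)+A|\pi\xi|^{p-2}|\xi-\pi\xi|^2 .
\]
On $\Sigma$ we have $F_0=f$ and $DF_0=\sigma$, and by \eqref{sep} $D^2F_0$ is positive on tangent vectors. The last term adds to the Hessian $2A|\xi|^{p-2}$ times the normal projection. So for large $A$ we have $D^2F_0>0$ in some $\mathcal O_{3\varrho_0}$, $\varrho_0<1/4$.

For small $\varrho<\varrho_0$, the tangent plane of $F_0$ at any $\xi\in\mathcal O_\varrho$ lies below $F_0(\xi')$ for all $\xi'\in\mathcal O_\varrho$. Indeed, if $|\xi'-\xi|\le\varrho_0|\xi|$, the segment joining the two points lies in $\mathcal O_{3\varrho_0}$. Otherwise we apply \eqref{sep} to $\pi\xi,\pi\xi'$ and obtain the lower bound $(c'-C\varrho)(|\xi|+|\xi'|)^p$ for the difference.

Let $F_1$ be the supremum of these tangent planes. Letting $\xi'\to0$ in \eqref{sep} shows that $F_0-DF_0\cdot\xi\le-c'|\xi|^p$ in $\mathcal O_\varrho$, so $F_1$ is finite. It is convex, it has the required scaling, and it equals $F_0$ in $\mathcal O_\varrho$.

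Put $F_2(\xi)=\int F_1(Z\xi)\psi(Z)\,dZ$, where $\psi$ is a smooth probability density on the linear maps of $\R^{m\times n}$, supported near the identity. Then $F_2$ is convex, has the same scaling, and is smooth outside $0$. As the support shrinks, $F_2\to F_1$ in $C^2_{loc}(\mathcal O_\varrho)$. Take a $\Lambda$-invariant cut-off $\chi$ supported in $\mathcal O_{\varrho/2}$ and equal to $1$ near $\Sigma$. If the support of $\psi$ is small enough,
\[
F=F_2+\chi(F_1-F_2)+\eps|\xi|^p
\]
has all the required properties.
\end{proof}

\begin{lemma}\label{Lmin}
Let $B$ be a ball centred at $0$, let $F\geq0$ be convex, and let $u\in W^{1,p}(B,\R^m)$ with $F(\nabla u)\in L^1(B)$. Suppose that $\sigma\in L^{p'}(B)$, $\sigma=o(r^{1-n})$, $\dv\sigma=0$ in $B\setminus\{0\}$, and $\sigma\in\partial F(\nabla u)$ almost everywhere. Then $u$ minimizes $\int_BF(\nabla u)\,dx$.
\end{lemma}

\begin{proof}
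Cutting off near $0$ shows that $\dv\sigma=0$ in $B$. Thus $\int_B\sigma\cdot\nabla\varphi\,dx=0$ for all $\varphi\in W_0^{1,p}$. Now integrate the subgradient inequality.
\end{proof}

\section{The proof of Theorem \ref{T3}}

\subsection{Axially symmetric pairs}

For a function $\Psi(\ell,\theta)$, the vector field
\begin{equation}\label{flux}
r^{-N}(\sin\theta)^{1-N}(\Psi_\theta e_r-\Psi_\ell e_\theta)
\end{equation}
is divergence free. It is parallel to the gradient of $u(\ell,\theta)$ exactly when
\begin{equation}\label{orth}
u_\ell\Psi_\ell+u_\theta\Psi_\theta=0 .
\end{equation}

\begin{lemma}\label{Lax}
Let $0<\theta_0<\pi/6$, and let $V(\ell)$ be smooth with $V'>0$. Let $u(\ell,\theta)$ be smooth on $X$ and odd, with $u_\theta<0$ for $0<\theta<\pi$. Assume that $u_\ell/u_\theta$ is bounded for $\theta_0\le\theta\le\pi-\theta_0$, and that
\begin{equation}\label{axis}
u_\ell>0,\qquad u_\theta=-N^{-1}V'\tan\theta\;u_\ell\qquad\text{for }\theta\le2\theta_0 .
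\end{equation}
Let $\ell_0(\ell,\theta)$ be the value at $\theta_0$ of the solution of $d\ell/d\theta=u_\ell/u_\theta$ through $(\ell,\theta)$. Put
\[
\Psi=e^{V(\ell_0)}\sin^N\theta_0\quad\text{for }\theta_0\le\theta\le\pi-\theta_0,\qquad \Psi=e^{V(\ell)}\sin^N\theta\quad\text{elsewhere}.
\]
Then there is a pair $(u,a)$ such that $a\nabla u$ is the field \eqref{flux}. In particular
\begin{equation}\label{t}
t=r^{-N}(\sin\theta)^{1-N}(\Psi_\ell^2+\Psi_\theta^2)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{axis}, $e^V\sin^N\theta$ solves \eqref{orth} for $\theta\le2\theta_0$. Hence the two expressions for $\Psi$ agree on $[\theta_0,2\theta_0]$. The slope $u_\ell/u_\theta$ is odd about $\pi/2$, so $\ell_0$ is even about $\pi/2$ and the expressions also agree near $\pi-\theta_0$. Thus $\Psi$ is smooth and solves \eqref{orth}. Off the axis, $a=-r^{1-N}(\sin\theta)^{1-N}\Psi_\ell/u_\theta$, which is positive because $\partial_\ell\ell_0>0$. Near the axis, $a=Nr^{1-N}e^V\cos\theta/u_\ell$ is smooth and positive.
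\end{proof}

For $\gamma,\kappa>0$, a \emph{$(\gamma,\kappa)$-profile} is a smooth function $g(\theta)$, odd about $\pi/2$, with $g'<0$ on $(0,\pi)$ and $g=(\cos\theta)^{\gamma\kappa/N}$ on $[0,3\theta_0]$ for some $\theta_0\in(0,\pi/6)$. Lemma \ref{Lax} applies to $u=r^\gamma g$ with $V=\kappa\ell$. It gives $\Psi=r^\kappa h(\theta)$, $s=r^{\gamma-1}\bar s$ and $t=r^{\kappa-N}\bar t$, where
\begin{equation}\label{prof}
\frac{h'}h=-\gamma\kappa\frac g{g'},\qquad \bar s=(\gamma^2g^2+g'^2)^{1/2},\qquad \bar t=\frac{(\kappa^2h^2+h'^2)^{1/2}}{\sin^{N-1}\theta}.
\end{equation}

\subsection{A homogeneous pair which is convex on average}

For even functions $t\in L^1(S^{n-1})$ and $s\in C^2(S^{n-1})$ put
\[
[t,s](\vartheta)=\int_{O(n)}t(Re_1)\,s\big(R(e_1\cos\vartheta+e_2\sin\vartheta)\big)\,dR .
\]
This function is even and $\pi$-periodic, and $\|[t,s]\|_{C^2}\le C\|t\|_{L^1}\|s\|_{C^2}$. Consequently the property
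\begin{equation}\label{ang}
[t,s](0)-[t,s](\vartheta)\ge c\sin^2\vartheta\quad\text{for all }\vartheta\text{ and some }c>0
\end{equation}
is stable under small $C^2$ changes of $[t,s]$.

\begin{lemma}\label{Lprof}
For every sufficiently small $\eta>0$ there is a $(1-\eta,N-\mu+\eta)$-profile such that $[\bar t,\bar s]$ satisfies \eqref{ang}.
\end{lemma}

\begin{proof}
Put $\kappa=N-\mu$. The hypothesis $\mu<n-2$ says that $\kappa>1$.

\emph{Step 1.} Let $t_*=(\sin\theta)^{-\mu}$ and $s_*=3\cos^2\theta-2\cos^4\theta$. Let $\langle\cdot\rangle$ be the mean on $S^{n-1}$ with weight $t_*$. Then $[t_*,s_*](\vartheta)$ is a positive constant times $\langle3Z^2-2Z^4\rangle$, where $Z=x_1\cos\vartheta+x_2\sin\vartheta$. The variable $x_1$ has density proportional to $(1-x_1^2)^{\kappa/2-1}$. With $D=(\kappa+1)(\kappa+3)$ we find
\begin{gather*}
\langle x_1^2\rangle=\frac1{\kappa+1},\qquad\langle x_2^2\rangle=\frac\kappa{N(\kappa+1)},\\
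\langle x_1^4\rangle=\frac3D,\qquad\langle x_1^2x_2^2\rangle=\frac\kappa{ND},\qquad\langle x_2^4\rangle=\frac{3\kappa(\kappa+2)}{N(N+2)D}.
\end{gather*}
Therefore
\[
\langle3Z^2-2Z^4\rangle=\frac3{\kappa+3}-\frac{3\mu}{ND}\Big((\kappa-1)\sin^2\vartheta+\frac{2(\mu+2)}{N+2}\sin^4\vartheta\Big).
\]
Since $\kappa>1$, $[t_*,s_*]$ satisfies \eqref{ang}.

\emph{Step 2.} Let $g_\eps=\cos\theta+\eps\cos^3\theta$, so that
\[
-g_\eps'/g_\eps=\varphi\tan\theta,\qquad\varphi=\frac{1+3\eps\cos^2\theta}{1+\eps\cos^2\theta}.
\]
Define $h_\eps,s_\eps,t_\eps$ by \eqref{prof} with exponents $(1,\kappa)$ and $h_\eps(\pi/2)=1$. Expansion gives $(s_\eps-1)/\eps\to s_*$ in $C^2$ as $\eps\downarrow0$. For small $\eps$ we have $1\le\varphi\le\kappa$, so $h_\eps\le\sin\theta$ and $t_\eps\sin^{N-1}\theta\le\kappa h_\eps/\sin\theta\le\kappa$. By dominated convergence, $t_\eps\to\kappa t_*$ in $L^1(S^{n-1})$. Since $[t_\eps,1]$ is constant, Step 1 shows that $[t_\eps,s_\eps]$ satisfies \eqref{ang} for small $\eps$. Fix such an $\eps$.

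\emph{Step 3.} We modify $g_\eps$ near the poles. Put $\gamma_\eta=1-\eta$ and $\kappa_\eta=\kappa+\eta$. Take a cut-off $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and set
\[
\varphi^\eta=\chi(\theta/\eta)\,\gamma_\eta\kappa_\eta/N+(1-\chi(\theta/\eta))\,\varphi .
\]
Let $g^\eta$ be odd about $\pi/2$, equal to $g_\eps$ on $[\eta,\pi-\eta]$, and such that $-(\log g^\eta)'=\varphi^\eta\tan\theta$ on $[0,\eta]$. Define $h^\eta,s^\eta,t^\eta$ by \eqref{prof} with exponents $(\gamma_\eta,\kappa_\eta)$ and $h^\eta(\pi/2)=1$. Away from the poles these functions converge smoothly to $h_\eps,s_\eps,t_\eps$ as $\eta\to0$.

For $\theta\le\eta$ we have $s^\eta=g^\eta(\gamma_\eta^2+(\varphi^\eta\tan\theta)^2)^{1/2}$. Its first derivative is $O(\theta)$ and its second derivative is $O(1)$, uniformly in $\eta$. So $s^\eta$ is bounded in $C^2(S^{n-1})$. Since $h^\eta$ increases on $(0,\pi/2)$, the integral of $t^\eta$ over a small cap $\{\theta<\theta_1\}$ is at most $Ch^\eta(\theta_1)$. Hence $t^\eta\to t_\eps$ in $L^1$. It follows that
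\[
[t^\eta,s^\eta]-[t_\eps,s_\eps]=[t^\eta-t_\eps,s^\eta]+[t_\eps,s^\eta-s_\eps]\to0\quad\text{in }C^2 .
\]
For the last term we used that $t_\eps\in L^1$ and that the derivatives of $s^\eta-s_\eps$ up to order two are bounded and tend to zero in measure. A positive multiple of $g^\eta$ is the required profile.
\end{proof}

Fix such an $\eta<\delta$, with its profile $g$ and the corresponding $\theta_0,\bar s,\bar t$. With $\vartheta$ the angle between $x$ and $y$, let
\[
K_\infty(x,y)=|x|^{\eta-\mu}|y|^{-\eta}[\bar t,\bar s](\vartheta),\qquad k_0=[\bar t,\bar s](0).
\]
Then $\omega_{K_\infty}=d(k_0\eta\mu^{-1}r^{-\mu})$ and
\begin{align*}
E_{K_\infty}={}&k_0\Big(\frac\eta\mu|y|^{-\mu}+\frac{\mu-\eta}\mu|x|^{-\mu}-|x|^{\eta-\mu}|y|^{-\eta}\Big)\\
&+|x|^{\eta-\mu}|y|^{-\eta}\big(k_0-[\bar t,\bar s](\vartheta)\big).
\end{align*}
By the strict convexity of the exponential, the first term is at least $c\rho^{-\mu}\min\{1,\log^2(|x|/|y|)\}$. With \eqref{ang} this gives $E_{K_\infty}\ge c\rho^{-\mu}\Theta^2$.

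By Lemma \ref{Lker} there is thus a ball $\mathcal B=\{K:\|K-K_\infty\|<\eps_0\}$ with two properties. Every family with kernel $K\in\mathcal B$ satisfies
\begin{equation}\label{pos}
\sum_\alpha(Y\cdot\nabla t_\alpha)(Y\cdot\nabla s_\alpha)>0\quad\text{in }X,\text{ for all }Y\in\R^n\setminus\{0\}.
\end{equation}
If in addition $d\omega_K=0$, the family satisfies \eqref{key}, where $\phi$ is the primitive of $\omega_K$ that vanishes at infinity. \emph{It remains to find a family with $K\in\mathcal B$ and $d\omega_K=0$.}

\subsection{Changing the degrees}

The compact group $\Gamma=(\R/T\mathbb Z)\times O(n)$ acts (on the right) on functions of degree $\lambda$ by
\[
(\g w)(x)=e^{-\lambda\tau}w(e^\tau Rx),\qquad\g=(\tau,R).
\]
It maps families to families. On kernels it acts by $(\g K)(x,y)=e^{\mu\tau}K(e^\tau Rx,e^\tau Ry)$. This action is isometric and fixes $K_\infty$, so it preserves membership in $\mathcal B$.

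\begin{lemma}\label{Lfam}
For some $T>0$ there is a family whose kernel belongs to $\mathcal B$.
\end{lemma}

\begin{proof}
Fix $\delta<\delta_*<\min\{1,\mu\}$ and $0<\beta<\min\{1,\mu-\delta_*\}$. For large $T_1$ put
\[
T_2=\frac{(\delta-\eta)T_1}{2(\delta_*-\delta)},\qquad T=T_1+2T_2 .
\]
Consider the $T$-periodic step function with values
\[
(\eta,\mu-\eta),\qquad(\delta_*,\mu-\delta_*+\beta),\qquad(\delta_*,\mu-\delta_*-\beta)
\]
on $[0,T_1)$, $[T_1,T_1+T_2)$ and $[T_1+T_2,T)$. Let $(\lambda_1,\lambda_2)$ be its convolution with a fixed mollifier supported in $[-1,1]$. Its mean value is $(\delta,\mu-\delta)$. Define functions of $\ell$ by
\[
U'=1-\lambda_1,\quad V'=N-\lambda_2,\quad W'=N/V',\qquad U(1)=1,\quad V(1)=N,\quad W(1)=0 .
\]
All constants in the rest of the proof are independent of $T_1$. The functions $\lambda_1,\lambda_2,U',V',W'$ are $\simeq1$, and each of their derivatives is bounded.

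The function $\hat u=\exp U\big(W^{-1}(W(\ell)+\log\cos\theta)\big)$, defined for $\theta<\pi/2$, satisfies \eqref{axis}. Let $\chi(\theta)$ be a cut-off equal to $1$ on $[0,2\theta_0]$ and to $0$ beyond $3\theta_0$. For $\theta<\pi/2$ define $u$ by
\[
u(\ell,0)=e^{U(\ell)},\qquad\partial_\theta\log u=\chi\,\partial_\theta\log\hat u+(1-\chi)g'/g .
\]
For $\theta\ge3\theta_0$, $u$ is a positive function of $\ell$ times $g(\theta)$, so it extends to a smooth odd function on $X$. Lemma \ref{Lax} gives a pair $(u,a)$. Since $U$ and $V$ increase by $(1-\delta)T$ and $(N-\mu+\delta)T$ over a period, its degrees are $(1-\delta,2\delta-\mu)$.

On $\theta_0\le\theta\le\pi-\theta_0$ the slope $u_\ell/u_\theta$ and its derivatives are bounded. Hence so are $\ell_0-\ell$ and its derivatives, and $\partial_\ell\ell_0\simeq1$. By \eqref{t}, the functions
\[
e^{\ell-U}s\qquad\text{and}\qquad e^{N\ell-V}t
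\]
are $\simeq1$ and bounded in $C^2(\R\times S^{n-1})$. They coincide with $\bar s$ and $\bar t$ for $C\le\ell\le T_1-C$.

The weight
\[
\mathcal E(\ell)=e^{\mu\ell}e^{U-\ell}e^{V-N\ell}=\exp\int_1^\ell(\mu-\lambda_1-\lambda_2)
\]
is $T$-periodic and equals $1$ on $[1,T_1-1]$. It decays with rate $\beta$ on the second interval and grows back with the same rate on the third. Thus $\int_{T_1-1}^{T+1}\mathcal E\,d\ell\le C$.

Now consider
\[
\bar K(x,y)=\frac1{T_1}\int_0^T\!\!\int_{O(n)}e^{\mu\tau}t(e^\tau Rx)\,s(e^\tau Ry)\,dR\,d\tau ,
\]
and put $H=|\log(|x|/|y|)|$. The integrand is $T$-periodic in $\tau$. Since $\lambda_1,\lambda_2\ge c$, it is at most
\[
C\rho^{-\mu}e^{-cH}\,\mathcal E(\tau+\log\rho).
\]
Hence $\bar K+K_\infty\le C\rho^{-\mu}e^{-cH}$. If $H\le H_0$, the inner integral equals $K_\infty(x,y)$ for all $\tau$ in an interval (modulo $T$) of length $T_1-O(1+H_0)$. The integral of $\mathcal E(\tau+\log\rho)$ over the remaining $\tau$ is $O(1+H_0)$. Therefore
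\[
\rho^\mu|\bar K-K_\infty|\le C(1+H_0)/T_1\qquad\text{if }H\le H_0 .
\]
For $H\le\log2$ the same argument applies to the first and second derivatives. Letting first $T_1$ and then $H_0$ tend to infinity, we get $\|\bar K-K_\infty\|\to0$.

Fix $T_1$ with $\bar K\in\mathcal B$. The integrand depends continuously on $\g\in\Gamma$ in the norm $\|\cdot\|$, so some Riemann sum, with nodes $\g_\alpha$ and weights $c_\alpha>0$, also lies in $\mathcal B$. It is the kernel of the family $(\g_\alpha u,c_\alpha\g_\alpha a)$.
\end{proof}

\subsection{The linearized system}

For $z=(u^\alpha,a_\alpha)_{\alpha\le m}$ put
\[
\mathcal N(z)=\Big(\big(\dv(a_\alpha\nabla u^\alpha)\big)_\alpha,\ \frac12\sum_\alpha da_\alpha\wedge d|\nabla u^\alpha|^2\Big).
\]
For a family, $\mathcal N(z)=(0,d\omega_K)$. We use the following Hilbert spaces:
\begin{itemize}
\item $\mathcal X$ consists of the $z$ with $u^\alpha\in H^{k+1}_{1-\delta}$ odd and $a_\alpha\in H^k_{2\delta-\mu}$ even;
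\item $\mathcal Y$ consists of the odd elements of $(H^{k-1}_{\delta-\mu-1})^m$;
\item $\mathcal Z$ consists of the closed $2$-forms with even coefficients in $H^{k-1}_{-\mu-2}$.
\end{itemize}
Since $H^{k-1}(M)$ is an algebra, $\mathcal N:\mathcal X\to\mathcal Y\times\mathcal Z$ is a continuous polynomial map. We define $\mathcal X_\eps,\mathcal Y_\eps,\mathcal Z_\eps$ in the same way, replacing each $H^j_\lambda$ by $\mathcal H^j_{\lambda+\eps}$.

\begin{lemma}\label{Llin}
Let $z_0$ be a family satisfying \eqref{pos}, and let $P=(P_1,P_2)=D\mathcal N(z_0)$.
\begin{enumerate}
\item[(i)] $P(\mathcal X)$ is closed and of finite codimension in $\mathcal Y\times\mathcal Z$, and $P_1(\mathcal X)=\mathcal Y$.
\item[(ii)] For all small $\eps>0$, $P$ maps $\mathcal X_\eps$ onto $\mathcal Y_\eps\times\mathcal Z_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Primitives.} A harmonic function on $X$ that is $O(r^{-\mu})$ vanishes, since $0<\mu<n-2$. By Lemma \ref{Lell}, $\Delta:H^{k+1}_{-\mu}\to H^{k-1}_{-\mu-2}$ is an isomorphism. For $\zeta\in\mathcal Z$, the coefficients of $d\Delta^{-1}\zeta$ are harmonic and $O(r^{-\mu-1})$ on $X$, so they are multiples of $r^{2-n}$. They are also odd, hence zero. Thus $\zeta=de$, where $e=-d^*\Delta^{-1}\zeta$ has odd coefficients in $H^k_{-\mu-1}$ and depends continuously on $\zeta$. By Lemma \ref{Lell} the same construction works in $\mathcal Z_\eps$ for small $\eps>0$.

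\emph{Reduction to an elliptic system.} For a variation $(v^\alpha,b_\alpha)$ put $\dot s_\alpha=\nu_\alpha\cdot\nabla v^\alpha$ and $\dot t_\alpha=b_\alpha s_\alpha+a_\alpha\dot s_\alpha$. We may use $(v,\dot t)$ as the unknowns. Then
\[
P_1^\alpha=\dv\big(a_\alpha(\nabla v^\alpha-\dot s_\alpha\nu_\alpha)+\dot t_\alpha\nu_\alpha\big),\qquad P_2=d\sum_\alpha(\dot t_\alpha\,ds_\alpha-\dot s_\alpha\,dt_\alpha).
\]
Let $\mathsf S,\mathsf T$ be the $m\times n$ Jacobian matrices of $(s_\alpha)$ and $(t_\alpha)$. By \eqref{pos}, $\mathsf S$ is injective. Put $\mathsf S^+=(\mathsf S^\top\mathsf S)^{-1}\mathsf S^\top$ and define $Q$ by
\[
Q^\top=\mathsf T\mathsf S^++Ar^{2\delta-\mu}(I-\mathsf S\mathsf S^+).
\]
Then $Q^\top\mathsf S=\mathsf T$. If $y=\mathsf SY+y'$ with $y'$ orthogonal to the range of $\mathsf S$, then
\[
y\cdot Qy=\mathsf SY\cdot\mathsf TY+y'\cdot\mathsf TY+Ar^{2\delta-\mu}|y'|^2 .
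\]
By \eqref{pos} and compactness of $M$, this form is positive definite for a large constant $A$.

Given $(f,\zeta)$, with $\zeta=de$ as above, choose $\dot t=Q\dot s+(\mathsf S^+)^\top e$. Then $\mathsf S^\top\dot t-\mathsf T^\top\dot s=e$, so $P_2=\zeta$ for every $v$. The equation $P_1=f$ becomes
\begin{equation}\label{red}
\dv(\mathbb A\nabla v)^\alpha=f^\alpha-\dv\big(((\mathsf S^+)^\top e)_\alpha\nu_\alpha\big),
\end{equation}
where $(\mathbb A\xi)^\alpha=a_\alpha(\xi^\alpha-y_\alpha\nu_\alpha)+(Qy)_\alpha\nu_\alpha$ and $y_\alpha=\nu_\alpha\cdot\xi^\alpha$. The tensor $\mathbb A$ is smooth, even, positive and of degree $2\delta-\mu$. Lemma \ref{Lell}, applied to \eqref{red}, gives (ii) and the first part of (i).

\emph{Surjectivity of $P_1$.} Fix a component $(u,a)$. The range of $(v,b)\mapsto\dv(a\nabla v+b\nabla u)$ contains that of a scalar elliptic operator on $M$. Hence it is closed, and a functional annihilating it has the form $f\mapsto\int_{1<r<e^T}f\psi\,dx$, with $\psi$ smooth, odd and of degree $\mu-\delta+1-n<0$. Varying $b$ gives $\nabla u\cdot\nabla\psi=0$.

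Suppose $u(x)>0$. The forward integral curve of $\nu$ from $x$ stays away from $0$, because $u$ increases along it and $|u|\le Cr^{1-\delta}$. It is unbounded, since otherwise $u$ would grow linearly on a compact set. As $\psi$ is constant on the curve and vanishes at infinity, $\psi(x)=0$. By oddness, $\psi=0$ on the dense set $\{u\ne0\}$.
\end{proof}

\subsection{End of the proof}

Let $z_0$ be the family of Lemma \ref{Lfam}, with $\mathcal N(z_0)=(0,\zeta_0)$. Let $\Gamma$ act on $\mathcal Z$ by $\g\zeta=e^{\mu\tau}(e^\tau R)^*\zeta$. The actions on $\mathcal X,\mathcal Y,\mathcal Z$ are orthogonal and strongly continuous, and $\mathcal N$ is equivariant. Since $\Gamma$ is transitive on $M$, the smooth vectors are exactly the $C^\infty$ elements.

Call $\zeta\in\mathcal Z$ \emph{finite} if its orbit spans a finite dimensional space. Finite vectors are smooth, and they form a dense subspace by the Peter--Weyl theorem. By Lemma \ref{Llin}(i), $\{0\}\times\mathcal Z$ maps onto the finite dimensional cokernel of $P$, and so does any dense subspace. Hence there is a finite dimensional invariant subspace $\mathcal Z'\subset\mathcal Z$ with
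\[
P(\mathcal X)+(\{0\}\times\mathcal Z')=\mathcal Y\times\mathcal Z .
\]

Apply Lemma \ref{Lift} to the map $(z,\zeta')\mapsto\mathcal N(z)+(0,\zeta')$ on $\mathcal X\times\mathcal Z'$, with right side $(0,\zeta_1)$, where $\zeta_1$ is finite and close to $\zeta_0$. We obtain a smooth $z=(u^\alpha,a_\alpha)$, as close to $z_0$ in $\mathcal X$ as we wish, such that
\[
\mathcal N(z)=(0,\zeta),\qquad\text{with }\zeta=\zeta_1-\zeta'\text{ finite}.
\]
Since $H^k(M)\subset C^2(M)$, $z$ is a family and its kernel $K$ lies in $\mathcal B$.

The mean of $\g\zeta$ over $\Gamma$ is an $O(n)$-invariant $2$-form on $X$. It vanishes, because the stabilizer $O(n-1)$ of a point fixes no nonzero $2$-covector. The orbit of $\zeta$ is a compact subset of a finite dimensional space, so Carath\'eodory's theorem gives a finite convex combination $\sum_ic_i\g_i\zeta=0$ with $c_i>0$. The family $(\g_iu^\alpha,c_i\g_ia_\alpha)_{i,\alpha}$ has kernel $K'=\sum_ic_i\g_iK\in\mathcal B$, and $d\omega_{K'}=0$. This proves Theorem \ref{T3}. \qed

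\section{Proof of Theorem \ref{T1}}

Put $\delta=1-\gamma$ and $\mu=p\delta$. By \eqref{range}, Theorem \ref{T3} applies. Let $u=(u^\alpha)$, $s=(s_\alpha)$, $t=(t_\alpha)$. Inequality \eqref{key} implies $d\phi=t\cdot ds$ and, by Lemma \ref{Lker}, also \eqref{pos}. So $s$ is an immersion. Adding \eqref{key} to the same inequality with $x$ and $y$ exchanged shows that $s(x)=s(y)$ only if $y=\pm x$. Since $s_\alpha\simeq r^{-\delta}$, the set
\[
\Sigma=\big\{\xi:\ \xi^\alpha=s_\alpha(x)w_\alpha,\ x\in X,\ w_1,\dots,w_m\in S^{n-1}\big\}
\]
is a properly embedded submanifold of $\R^{m\times n}\setminus\{0\}$. It is invariant under dilation by $\Lambda=e^{\delta T}$.

On $\Sigma$ define $f(\xi)=\phi(x)$ and $\sigma^\alpha(\xi)=t_\alpha(x)w_\alpha$. These have the scaling required in Lemma \ref{Lext}. If $\xi'$ corresponds to $(y,w')$, the left side of \eqref{sep} is at least
\[
c\rho^{-\mu}\Theta^2+\frac12\sum_\alpha t_\alpha(x)s_\alpha(y)|w_\alpha-w'_\alpha|^2 .
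\]
On the other hand $|\xi|+|\xi'|\simeq\rho^{-\delta}$ and
\[
|\xi-\xi'|^2=|s(x)-s(y)|^2+\sum_\alpha s_\alpha(x)s_\alpha(y)|w_\alpha-w_\alpha'|^2 .
\]
If $\Theta\ge1/10$, \eqref{sep} follows at once. Otherwise it follows from $|s(x)-s(y)|\le C\rho^{-\delta}\Theta$ and $t_\alpha(x)\simeq\rho^{-(p-2)\delta}s_\alpha(x)$.

Subtract $\eps c_0\sum|\xi^\alpha|^p$ from $f$, and its gradient from $\sigma$. Since $|\xi^\alpha|\simeq|\xi|$ on $\Sigma$, \eqref{sep} persists for small $\eps>0$. Apply Lemma \ref{Lext} and average the extension over the group $O(n)^m$, which rotates the rows independently. The data on $\Sigma$ are equivariant, so the average $F$ is again an extension. It satisfies H.1, $F\simeq|\xi|^p$ and $D^2F\simeq|\xi|^{p-2}I$.

It remains to smooth $F$ at the origin. Let $F_*=\eps_1(1+|\xi|^2)^{p/2}$, with $\eps_1>0$ so small that $F-F_*\ge\eps_1$ whenever $|\xi|\ge\frac12\inf_{B_1}|\nabla u|$. Let $\psi$ be smooth and convex with $\psi(z)=|z|$ for $|z|\ge\eps_1/2$, and put
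\[
G=\frac1{2\eps}\big(F+F_*+\psi(F-F_*)\big).
\]
Then $\eps G=F_*$ near $0$, and $\eps G=F$ for $|\xi|\ge\frac12\inf_{B_1}|\nabla u|$. In between, $\eps D^2G$ dominates a convex combination of $D^2F$ and $D^2F_*$. Hence $G$ satisfies H.1 and H.2.

For $0<|x|<1$, the gradient of $c_0\sum|\xi^\alpha|^p+G$ at $\nabla u(x)$ has rows $\eps^{-1}a_\alpha\nabla u^\alpha$. These are divergence free and $O(r^{-(p-1)\delta})$. Since $p\delta<n-2$, we have $u\in W^{1,p}(B_1,\R^m)$, and Lemma \ref{Lmin} shows that $u$ is a minimizer. Finally $|\nabla u^\alpha|\simeq r^{\gamma-1}$, so $u^\alpha\in C^{0,\gamma}(B_1)$. The identity $u^\alpha(e^{-jT}x)=e^{-j\gamma T}u^\alpha(x)$ excludes every larger exponent. \qed

\section{Proof of Theorem \ref{T2}}

We add to a family one discontinuous component, whose energy is negligible near the origin. Decreasing $q$, we may assume that $p<q<n-2$ and $(q-1)p'<n$. Choose $p/q<\delta<1$ and put $\mu=q\delta>p$. Let $z_0$ be the family of Theorem \ref{T3}, with kernel $K$. As in Section 4, it satisfies \eqref{pos} and $\mathcal N(z_0)=0$. Letting one of the two points tend to infinity in \eqref{key}, we get
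\begin{equation}\label{low}
\phi(x)\ge cr^{-\mu},\qquad K(x,x)-\phi(x)\ge cr^{-\mu}.
\end{equation}
Fix $0<\eps<(\mu-p)/4$ for which Lemma \ref{Llin}(ii) holds.

\subsection{The discontinuous component}

For small $\gamma_0>0$ let $g$ be any $(\gamma_0,n-p)$-profile, with its angle $\theta_0$. Let $g_*(\theta)$ be smooth, nonincreasing, odd about $\pi/2$, and equal to $1$ on $[0,2\theta_0]$. Put
\[
u^0=g_*(\theta)+r^{\gamma_0}g(\theta).
\]
As $x\to0$, $u^0$ tends to $1$ in an open cone and to $-1$ in the opposite cone. For $\theta_0\le\theta\le\pi-\theta_0$ the slope
\[
\frac{u^0_\ell}{u^0_\theta}=\frac{\gamma_0g}{g'+r^{-\gamma_0}g_*'}
\]
and its $\ell$-derivative are bounded, because $g'\le-c$ and $g_*'\le0$. Lemma \ref{Lax} with $V=(n-p)\ell$ gives a pair $(u^0,a_0)$. Moreover $\ell_0-\ell$ and $\partial_\theta\ell_0$ are bounded, and $\partial_\ell\ell_0\simeq1$. By \eqref{t}, for $r\le1$,
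\[
t_0\simeq r^{1-p},\qquad cr^{\gamma_0-1}\le s_0\le Cr^{-1}.
\]
Multiplying $a_0$ by a constant, we arrange that $t_0\ge ps_0^{p-1}$ for $r\le1$.

The derivatives of order $j$ of the slope are $O(r^{-j\gamma_0})$ for $r\le 1$. The variational equations for the derivatives of $\ell_0$ are linear, with a bounded coefficient and with forcing terms that are polynomial in derivatives of the slope and lower derivatives of the flow. So the derivatives of $\ell_0$ of order $j$ are $O(r^{-C_j\gamma_0})$, with $C_j$ independent of $\gamma_0$. We can therefore fix $\gamma_0$ so small that, for $r\le1$ and $j\le k+1$,
\begin{equation}\label{pass}
|D^js_0|\le Cr^{-1-j-\eps},\qquad|D^jt_0|+|D^j(s_0^{p-1})|\le Cr^{1-p-j-\eps}.
\end{equation}

\subsection{Correction of the other components}

Let $\chi$ be a radial cut-off equal to $1$ in $B_1$ and supported in $B_2$. The map
\[
\mathcal F(z)=Pz+\big(\mathcal N(z_0+\chi z)-P(\chi z)\big)
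\]
is smooth from $\mathcal X_\eps$ to $\mathcal Y_\eps\times\mathcal Z_\eps$. Indeed, the bracket consists of terms that are quadratic or cubic in $\chi z$, and $r^\eps$ is bounded on their support. Since $\mathcal F(0)=0$ and $D\mathcal F(0)=P$ is onto, the range of $\mathcal F$ contains a neighbourhood of $0$.

By \eqref{pass} and $p+3\eps<\mu$, the form $d\big(\chi(x/r_0)\,t_0\,ds_0\big)$ tends to $0$ in $\mathcal Z_\eps$ as $r_0\to0$. For a small $r_0$ we can thus solve
\[
\mathcal F(z)=\big(0,-d(\chi(x/r_0)\,t_0\,ds_0)\big).
\]
From now on $(u^\alpha,a_\alpha)_{1\le\alpha\le m}$ denotes $z_0+z$. Near $0$ the new $s_\alpha,t_\alpha$ are of class $C^2$. They equal the old ones times factors $1+w$, with $|D^jw|\le Cr^{\eps-j}$ for $j\le2$. In a small punctured ball, \eqref{diag} holds for $\alpha=0,\dots,m$ and the form $\sum_{\alpha=0}^mt_\alpha\,ds_\alpha$ is closed.

\subsection{The density}

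Put
\[
\hat t_\alpha=t_\alpha-ps_\alpha^{p-1},\qquad\hat K(x,y)=\sum_{\alpha=0}^m\hat t_\alpha(x)s_\alpha(y).
\]
For $\alpha\ge1$ the subtracted term has relative size $O(r^{(q-p)\delta})$. Hence $0\le\hat t_\alpha\le Cr^{\delta-\mu}$ near $0$. This also holds for $\alpha=0$, because $p-1<\mu-\delta$. The form $\omega_{\hat K}=\sum t_\alpha ds_\alpha-d\sum s_\alpha^p$ is closed; let $\hat\phi$ be a primitive.

By the preceding estimates and \eqref{pass}, the norm $\|\hat K-K\|$ computed on $B_{r_1}\setminus\{0\}$ tends to $0$ as $r_1\to0$. In particular $\hat\phi-\phi=o(r^{-\mu})$. By Lemma \ref{Lker}, \eqref{key} and \eqref{low}, we can fix $r_1$ and $c>0$ such that, on $B_{r_1}\setminus\{0\}$,
\begin{equation}\label{fin}
E_{\hat K}\ge0,\qquad\hat\phi>0,\qquad\hat K(x,x)-\hat\phi(x)\ge cr^{-\mu}.
\end{equation}
For $\xi\in\R^{(m+1)\times n}$ define
\[
G(\xi)=\sup_{0<|x|<r_1}\Big(\hat\phi(x)+\sum_{\alpha=0}^m\hat t_\alpha(x)\big(|\xi^\alpha|-s_\alpha(x)\big)\Big)_+ .
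\]
This function satisfies H.1, and it is convex because $\hat t_\alpha\ge0$. By \eqref{fin} and Young's inequality,
\[
G(\xi)\le\sup_{r>0}\big(Cr^{\delta-\mu}|\xi|-cr^{-\mu}\big)_+\le L|\xi|^q ,
\]
so H.3 holds.

Let $u=(u^0,\dots,u^m)$. Since $E_{\hat K}\ge0$ and $\hat\phi>0$, the supremum defining $G(\nabla u(x))$ is attained at $x$ and equals $\hat\phi(x)$. Hence the matrix with rows $\hat t_\alpha\nu_\alpha$ is a subgradient of $G$ at $\nabla u$. The matrix $\sigma$ with rows $t_\alpha\nu_\alpha=a_\alpha\nabla u^\alpha$ is then a subgradient of $\sum|\xi^\alpha|^p+G$ at $\nabla u$.

The map $u$ is bounded in $B_{r_1}$, with $|\nabla u|\le C/r$ and $G(\nabla u)\le Cr^{-\mu}$. So $u\in W^{1,p}$ and $J(u,B_{r_1})<\infty$. Also $|\sigma|\le Cr^{1-q}$, so $\sigma\in L^{p'}$ and $\sigma=o(r^{1-n})$. By Lemma \ref{Lmin}, $u$ is a minimizer in $B_{r_1}$. Its component $u^0$ has no representative continuous at the origin. \qed

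\end{document}
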